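# Instance-Optimal Step-Limited Private Compression via Calibration and Stable Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic code compresses the output of a privacy mechanism by pointing to one of many shared random samples. In practice, only a fixed number of these can be examined. The step-limited Poisson private representation of Flamich et al. (2026) respects such a budget, but its error bound decays only logarithmically in the budget, and its privacy guarantee requires a pure mechanism.

We construct the *stable private representation*, whose budget is optimal up to a constant factor for every mechanism and every accuracy. If any rule, private or not, reaches total variation error $\beta$ by selecting one of $m$ samples, then our code reaches error $\beta$ with $\lceil 100\frac{\alpha}{\alpha-1}(m+1)\rceil$ samples. This includes exact simulation, $\beta=0$. The code keeps the $2\alpha\epsilon$ privacy guarantee and, up to an additive constant, the codelength. It also turns $(\epsilon,\delta)$ mechanisms into $(2\alpha\epsilon,3\delta)$ codes, which answers the open question of Flamich et al.

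## 1 Introduction

Local differential privacy (LDP) protects data by randomizing it before release, and the added noise makes the result expensive to store. Stochastic codes avoid this cost. The sender and receiver share independent candidates from a distribution $Q$, and the sender transmits the index of one that can serve as the mechanism's output. The receiver sees all the candidates, so the index itself must be private.

The Poisson private representation (PPR; Liu et al., 2024) does this exactly, using an infinite list. To apply it to diffusion models, Flamich et al. (2026) stop after $n$ candidates. Write $P_x$ for the mechanism's output law on input $x$, and for $\alpha>1$ let
$$\ell_\alpha(x)=D_{\rm KL}[P_x\|Q]+\frac{\log 3.56}{\min\{(\alpha-1)/2,1\}}.$$
Their Theorem 3.1 shows that, for an $\epsilon$-LDP mechanism, the index is $2\alpha\epsilon$-LDP and costs about $\ell_\alpha(x)$ bits. It also shows that $n\ge 2^{\ell_\alpha(x)/\beta}$ candidates give total variation error at most $\beta$.

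This budget grows exponentially in $1/\beta$ and never yields an exact sample. A bound that depends only on the relative entropy cannot be much better (Block and Polyanskiy, 2023), but individual mechanisms often need far fewer candidates. We therefore ask whether a short, private index can be as accurate as the best unconstrained choice, for the mechanism at hand.

We show that it can, once the budget is multiplied by a constant. Two ideas lead to this. First, we replace the Poisson arrival times by positive stable variables, which lets us shorten the index without changing the law of the selected candidate. Second, we cancel the finite-sample bias by solving a fixed-point equation for the importance weights. The equation is a strong contraction, so the correction reveals little about the input.

Our contributions are the following.

- In Section 3, we define the stable private representation (SPR) and prove that its calibrated form has an instance-optimal budget, a short codelength, and both pure and approximate privacy guarantees.
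- In Section 4, we give a variant that, like PPR, only evaluates the density ratio at the candidates. Its budget is within a further factor $O(\log(2/\beta))$ of optimal.
- In Section 5, we show that the factor $\alpha/(\alpha-1)$ is necessary for the range form of our privacy guarantee, and that such evaluations alone cannot give instance optimality.
- In Section 6, we derive explicit budgets for Laplace and Gaussian denoising steps.

### 1.1 Notation

We write $\log$ for the binary and $\ln$ for the natural logarithm, and measure $D_{\rm KL}$ in bits. Total variation distance is $D_{\rm TV}$, and $z_+=\max\{z,0\}$. We assume $P_x\ll Q$ and put $r=r_x=dP_x/dQ$. Integrals without a stated measure, and the norm $\|\cdot\|_1$, refer to $Q$. Inequalities between functions hold almost everywhere. Objects belonging to a second input $\tilde x$ carry a tilde. For nonnegative functions, $d(f,g)$ is the least $\Delta\ge0$ with $e^{-\Delta}g\le f\le e^{\Delta}g$.

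## 2 Background

### 2.1 Differential Privacy and the Range of the Privacy Loss

Two laws $P,\tilde P$ are *$(\epsilon,\delta)$-close* if $P(A)\le e^\epsilon\tilde P(A)+\delta$ for every event $A$, and vice versa. A mechanism is $(\epsilon,\delta)$-LDP if this holds for every pair of inputs, and $\epsilon$-LDP if moreover $\delta=0$. Our guarantees hold pair by pair, so they also cover per-pixel and metric privacy.

The *range* $R(P,\tilde P)$ is the length of the shortest interval containing $\ln(dP/d\tilde P)$ (Durfee and Rogers, 2019). Laws that are $(\epsilon,0)$-close have range at most $2\epsilon$, and laws of range $R$ are $(R,0)$-close. The privacy proof for PPR shows that it multiplies the range by at most $\alpha$, which is the source of the bound $2\alpha\epsilon$.

### 2.2 Selection Codes and Their Best Possible Error

A *selection code with budget $n$* has common randomness $Z$, independent of the input, that contains i.i.d. candidates $M_1,\dots,M_n\sim Q$. The encoder chooses $K\in\{1,\dots,n\}$, and the decoder outputs $M_K$. Privacy refers to the decoder's *view* $(Z,K)$. If $\mathbb E\log K\le\ell$, the zeta code with exponent $1+1/\ell$ has expected length at most $\ell+\log(\ell+1)+2$ (Li and El Gamal, 2018). It therefore suffices to bound $\mathbb E\log K$.

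When all candidates fall in a set $B$, so does the output. Hence every selection code with budget $m$ has total variation error at least
$$\beta_m(x)=\sup_B\{Q(B)^m-P_x(B)\}.\tag{1}$$
This benchmark is known. Its vanishing is Border's (1991) feasibility condition for auctions, and on finite alphabets $1-\beta_m$ is the optimal acceptance rate of multi-draft speculative sampling (Hu et al., 2025). We use only the lower bound.

### 2.3 Private Selection Codes

Bun et al. (2019) and Feldman and Talwar (2021) compress mechanisms approximately by rejection sampling. Minimal random coding (MRC; Havasi et al., 2019) selects a candidate with probability proportional to $r(M_k)$. It is $2\epsilon$-LDP (Shah et al., 2022), but it is biased and costs $\log n$ bits.

Two recent works obtain exactness at a fixed budget in special settings. Rowan et al. (2026) treat finite input alphabets by drawing a sample from every target, with an application to central privacy. Bang and Lee (2026, Corollary 1) simulate a randomized-response channel at privacy $\epsilon+\eta$, using a fixed-length index and $O(\eta^{-2})$ candidates. For that channel their privacy parameter is better than ours. Our result concerns arbitrary mechanisms, proposals and accuracies, with a constant independent of all three.

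Unlimited PPR turns $(\epsilon,\delta)$-LDP into $(2\alpha\epsilon,2\delta)$-LDP (Liu et al., 2024, Theorem 4.6). Flamich et al. (2026) ask for an approximate version that handles such mechanisms, and truncation alone does not provide one. Let the mechanism reveal $x\in\{0,1\}$ with probability $\delta$ and otherwise output $*$, so that it is $(0,\delta)$-LDP. Take $Q(*)=q$ and $Q(0)=Q(1)$. Step-limited PPR outputs $x$ whenever the list contains $x$ but not $*$. It outputs $1-x$ only when every candidate equals $1-x$. It can therefore be $(\epsilon',\delta')$-LDP only if
$$\delta'\ge(1-q)^n\bigl(1-(1+e^{\epsilon'})2^{-n}\bigr),$$
which can be close to $1$ however small $\delta$ is.

## 3 The Stable Private Representation

An exponential variable can be factored into a stable part and a second exponential part (Shanbhag and Sreehari, 1977; see also Cardell, 1997). We make the first part public and keep the second private. We then sort the public part, as ordered random coding does with its exponential variables (Theis and Yosri, 2022).

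**Definition 1 (Stable Private Representation).** Let $\alpha>1$, $\alpha_0=(\alpha+1)/2$ and $a=1/\alpha_0$. A *weight rule* maps the input and the candidates to weights $u_1,\dots,u_n\ge0$, not all zero, so that permuting the candidates permutes the weights. Its SPR is the following code.

1. The common randomness is $Z=(M_k,\Sigma_k)_{k=1}^n$. Here $\Sigma_1>\dots>\Sigma_n$ are $n$ independent positive stable variables with Laplace transform $e^{-t^a}$, sorted, and independent of the candidates.
2. The encoder draws private i.i.d. $V_k\sim{\rm Exp}(1)$ and sends the zeta code of
$$K=\arg\min_k\ V_k/(\Sigma_k u_k^{\alpha_0}).$$
3. The decoder outputs $M_K$.

Our weights will be proportional to the winning probabilities of a *race*. A race consists of i.i.d. pairs $(M_k,T_k)$, where $T_k\in(0,\infty]$ has no finite atom. The smallest $T_k$ wins, and the winner is uniform if all are infinite. The following lemma is proved in Appendix A.

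**Lemma 3.1.** *Given the candidates, let $J=k$ with probability $\pi_k=u_k/\sum_j u_j$.*

*(a) $M_K\sim M_J$.*

*(b) If two rules have the same zero weights and the remaining $\ln(u_k/\tilde u_k)$ lie in an interval of length $R$, then the two laws of $K$ given $Z$ have range at most $\alpha_0R$.*

*(c) Two rules run with the same $Z$ and $V$ satisfy*
$$\mathbb P[K\ne\tilde K]\le\mathbb E\,\frac{\sum_k|u_k-\tilde u_k|}{\sum_k\max\{u_k,\tilde u_k\}}.$$

*(d) Suppose $J$ is the winner of a race, the $Q$-density $\phi$ of $M_J$ is a nondecreasing function of $r$, and $\phi/r$ is a nonincreasing function of $r$. Then $\mathbb E\log K\le D_{\rm KL}[P_x\|Q]+3+3.3/(\alpha-1)$.*

It remains to choose the weights. For a bounded function $w\ge0$ and $v>0$, put $S_w=\sum_{j=2}^n w(M_j)$, $L_w(t)=\int e^{-tw}$, and
$$g_w(v)=\mathbb E\frac1{v+S_w}=\int_0^\infty e^{-tv}L_w(t)^{n-1}dt,\qquad h_w(v)=-\frac{g_w'(v)}{g_w(v)}=\frac{\mathbb E(v+S_w)^{-2}}{\mathbb E(v+S_w)^{-1}}.$$
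As a Laplace transform, $g_w$ is log-convex, so $h_w$ is nonincreasing.

The weights $u_k=w(M_k)$ give output density $nw\,g_w(w)$ on $\{w>0\}$, so the factor $g_w(w)$ is the bias. Adjusting weights to reduce this bias goes back at least to Skare et al. (2003), and Thomas and Pal (2025) fit such weights for speculative sampling. We cap the rate of the adjustment, which makes it private even for inputs that the budget cannot serve accurately.

**Definition 2 (Calibrated SPR).** Fix an integer $m\ge1$, a floor $\tau\in[0,1]$ and a budget
$$n\ge100\,\frac{\alpha}{\alpha-1}\,(m+1).\tag{2}$$
Put $\rho=(m+1)/n$, $\kappa=5\rho$ and $s=\min\{r_x,m\}+\tau$. Let $w$ be the solution with $s\le w\le e^\kappa s$ of
$$w=s\,e^{\Psi_w(w)},\qquad \Psi_w(v)=\int_0^v\min\{h_w(z),4/n\}\,dz.\tag{3}$$
Calibrated SPR uses the weights $u_k=w(M_k)$, or equal weights if these all vanish.

**Theorem 3.2.** *For every mechanism with $P_x\ll Q$, equation (3) has a unique solution, and calibrated SPR has the following properties.*

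1. **Privacy guarantee:** *For any inputs $x,\tilde x$ and almost every $Z$, the laws of $K$ have range at most $\alpha R(P_x,P_{\tilde x})$. In particular, an $\epsilon$-LDP mechanism gives a $2\alpha\epsilon$-LDP code. If $P_x,P_{\tilde x}$ are $(\epsilon,\delta)$-close and $\tau\ge\max\{\beta_m(x),\beta_m(\tilde x)\}$, the views are $(2\alpha\epsilon,3\delta)$-close.*
2. **Codelength:** *For every $x$,*
$$\mathbb E\log K\le D_{\rm KL}[P_x\|Q]+3+\frac{3.3}{\alpha-1}\le\ell_\alpha(x)+3.$$
3. **Approximation quality:** *For every $x$,*
$$D_{\rm TV}[{\rm Law}(M_K)\,\|\,P_x]\le\max\{\beta_m(x),\tau\}.$$

With $\tau=0$, the code is at least as accurate, on every input, as any selection code with budget $m$. With $\tau=\sup_x\beta_m(x)$, its worst-case error is at most that of any such code, and it preserves approximate privacy. In both cases it is exact whenever $m$ candidates suffice to simulate the mechanism exactly.

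*Proof.* Put $\bar v=e^\kappa(m+1)$ and $\sigma=\int s\in(0,2]$. By (2),
$$\rho<0.01,\qquad e^\kappa<1.052,\qquad 4\bar v/n\le\kappa,\qquad \alpha_0\le(1-50\rho)\alpha.\tag{4}$$

**Existence of the weights.** Let $w,\tilde w$ take values in $[0,\bar v]$, with $d(w,\tilde w)=\Delta$. The ratio formula for $h$ gives $h_w\le e^{3\Delta}h_{\tilde w}$. Since $\Psi_{\tilde w}$ is increasing, concave and zero at the origin,
$$\Psi_w(w)\le e^{3\Delta}\Psi_{\tilde w}(e^\Delta\tilde w)\le e^{4\Delta}\Psi_{\tilde w}(\tilde w),$$
and symmetrically. Both $\Psi_w(w)$ and $\Psi_{\tilde w}(\tilde w)$ lie in $[0,\kappa]$ by (4). Hence
$$|\Psi_w(w)-\Psi_{\tilde w}(\tilde w)|\le\kappa(1-e^{-4\Delta})\le20\rho\,d(w,\tilde w).\tag{5}$$
Thus $w\mapsto se^{\Psi_w(w)}$ is a contraction of the complete metric space $(\{w:s\le w\le e^\kappa s\},d)$, and has a unique fixed point.

For this fixed point, $F(v)=ve^{-\Psi_w(v)}$ satisfies $F(\bar v)\ge m+1$ and
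$$1-\kappa\le vF'(v)/F(v)\le1\qquad(0<v\le\bar v).\tag{6}$$
It therefore has an increasing inverse $W:[0,m+1]\to[0,\bar v]$, and $w=W(s)$.

**Privacy guarantee.** Let $R=R(P_x,P_{\tilde x})<\infty$. Then $e^{-\epsilon_1}\tilde r\le r\le e^{\epsilon_2}\tilde r$ for some $\epsilon_1,\epsilon_2\ge0$ with sum $R$. The same inequalities hold for $s$ and $\tilde s$. So $d(w,\tilde w)$ is finite, and (3) and (5) give $d(w,\tilde w)\le R/(1-20\rho)$. Applying (5) again, $\ln(w/\tilde w)$ lies in an interval of length
$$R+\frac{40\rho R}{1-20\rho}\le\frac R{1-50\rho}.$$
Lemma 3.1(b) and (4) give the range bound. The $(\epsilon,\delta)$ statement uses the estimates below and is proved in Appendix B.

**Codelength.** The weights come from the race with $T_k\sim{\rm Exp}(w(M_k))$. On $\{w>0\}$, the output density is
$$\phi=nw\,g_w(w)=s\,G(w),\qquad G(v)=n\,g_w(v)e^{\Psi_w(v)}.\tag{7}$$
Since $(\ln G)'=-(h_w-4/n)_+$, the function $G$ is nonincreasing. Now $w$ is nondecreasing in $r$, and a larger weight wins more often, so $\phi$ is nondecreasing in $r$. Also $\phi/r=(s/r)G(w)$ is nonincreasing in $r$. Lemma 3.1(d) gives the first bound, and $2\log3.56>3.3$ gives the second.

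**Approximation quality.** Let $\beta=\max\{\beta_m(x),\tau\}$ and $b=\beta-\tau$. We first turn (1) into a differential inequality. Split a set $B$ into $B_1=B\cap\{r\le m\}$ and $B_2=B\setminus B_1$. Then
$$\int_B\min\{r,m\}\ge Q(B_1)^m-\beta_m(x)+mQ(B_2)\ge Q(B)^m-\beta_m(x).\tag{8}$$
Let $0\le f\le1$ and $\bar f=\int f$. Integrating (8) over the level sets of $f$ and using Jensen's inequality gives $\int f\min\{r,m\}\ge(\bar f^m-\beta)_+\ge\bar f(\bar f^m-\beta)$. Hence $\int fs\ge\bar f(\bar f^m-b)$. Taking $f=e^{-tw}$ and writing $L=L_w$, we obtain
$$-L'(t)=\int we^{-tw}\ge L(t)\bigl(L(t)^m-b\bigr).\tag{9}$$
This step uses only $w\ge s$.

Next, suppose $\phi\ge cs$ for a constant $c\ge0$. If $c\ge1$, then $\min\{\phi,r\}\ge\min\{r,m\}$, which has integral at least $1-\beta_m(x)$ by (8). If $c<1$, then $(\phi-r)_+\le\phi-cs+\tau$. Therefore
$$D_{\rm TV}[{\rm Law}(M_K)\,\|\,P_x]\le\begin{cases}\beta_m(x),&c\ge1,\\ \tau+1-c\sigma,&c<1.\end{cases}\tag{10}$$
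By (7), we may take $c=G(\bar v)$. It remains to show that $c\sigma\ge1-b$ when $c<1$.

*Case $b\ge0.06$.* Jensen's inequality gives $c\ge ng_w(\bar v)\ge e^{-\kappa}/(\rho+\sigma)$. For $c<1$, this yields $c\sigma\ge e^{-\kappa}-\rho\ge1-6\rho\ge1-b$.

*Case $b<0.06$.* Since $L'(t)\to0$ as $t\to\infty$, (9) implies $L(\infty)^n\le L(\infty)^m\le b$. As $L$ is strictly decreasing, there is a unique $t_*\in(0,\infty]$ with $L(t_*)^n=b$. For $t<t_*$, we have $b\le L^m b^{1-m/n}\le0.1L^m$, and so $-L'\ge0.9L^{m+1}$. For every $p>m$, it follows that
$$\int_t^{t_*}L(z)^p\,dz\le\frac{L(t)^{p-m}}{0.9(p-m)}.$$
Using this twice, with $p=n-1$ and $p=n-1-m$, gives
$$\int_0^{t_*}tL^{n-1}dt\le\frac1{0.81(n-1-m)(n-1-2m)}\le\frac{1.3}{n^2}.$$
On the other hand, $-L'\le\int w\le2.11$ gives
$$\int_0^{t_*}L^{n-1}dt\ge\frac{1-b}{2.11\,n}\ge\frac{0.44}n.$$
The function $g_*(v)=\int_0^{t_*}e^{-tv}L^{n-1}dt$ is log-convex, so these two bounds show that
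$$-g_*'(v)/g_*(v)\le4/n\qquad(v>0).\tag{11}$$

We claim that $ng_*(v)e^{\Psi_w(v)}\le c$ on $(0,\bar v]$. Let $v_1$ be the infimum of the $v\in(0,\bar v]$ with $h_w(v)\le4/n$, or $v_1=\bar v$ if there is none. For $v\ge v_1$, we have $G(v)=c$ and $g_*\le g_w$, which gives the claim there. On $(0,v_1)$, we have $\Psi_w'=4/n$, so $g_*e^{\Psi_w}$ is nondecreasing by (11), and the bound at $v_1$ applies. Finally, by Fubini's theorem, (3) and the claim,
$$1-b=\int_0^{t_*}nL^{n-1}(-L')\,dt=\int nw\,g_*(w)=\int s\cdot ng_*(w)e^{\Psi_w(w)}\le c\sigma.\qquad\square$$

## 4 Private Compression without Calibration

Solving (3) requires the law of the scalar $r_x(M)$ under $M\sim Q$, whereas step-limited PPR needs only the values $r_x(M_k)$. We now give a code for this weaker form of access.

We mark candidates at random and choose uniformly among the marked ones, as in Bun et al. (2019). The marking probability is a truncated density ratio, as in Flamich and Wells (2024). If nothing is marked, we fall back on MRC. The encoder computes the resulting probabilities and uses them as SPR weights.

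**Definition 3 (Pointwise SPR).** Take $m,\tau,n,s$ as in Definition 2. Put $\xi=(\alpha-1)/(20\alpha)$, $p_k=\xi s(M_k)/(m+1)$ and $U=\sum_kp_k$. Pointwise SPR uses equal weights if $U=0$, and otherwise the weights
$$\pi_k=p_kN_k,\qquad N_k=\int_0^1\prod_{j\ne k}(1-tp_j)\,dt+\frac1U\prod_j(1-p_j).\tag{12}$$

The integrands are polynomials, so the weights take $O(n^2)$ arithmetic operations. They are the winning probabilities of the race with
$$\mathbb P[T_k>t\mid M_k]=\begin{cases}1-tp_k,&t\le1,\\(1-p_k)e^{-(t-1)p_k},&t>1.\end{cases}$$

**Theorem 4.1.** *Pointwise SPR satisfies parts 1 and 2 of Theorem 3.2, with $5\delta$ in place of $3\delta$. For every $x$,*
$$D_{\rm TV}[{\rm Law}(M_K)\,\|\,P_x]\le\max\Bigl\{\beta_m(x),\ \tau+\exp\Bigl(-\frac{(\alpha-1)n}{21\alpha(m+1)}\Bigr)\Bigr\}.$$

Thus, if $m$ candidates allow error $\beta\in(0,1)$ without privacy, pointwise SPR with $\tau=0$ reaches that error with $O\bigl(\frac\alpha{\alpha-1}m\log\frac2\beta\bigr)$ candidates.

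*Proof.* **Privacy guarantee.** Let $I_k=\int_0^1t\prod_{j\ne k}(1-tp_j)\,dt$. The difference $N_k-p_kI_k$ does not depend on $k$, and $\sum_k\pi_k=1$. Hence
$$\pi_k=\frac{p_k}U(1-\bar B+B_k),\qquad B_k=p_kUI_k,\qquad\bar B=\sum_j\frac{p_j}UB_j=\sum_jp_j^2I_j.$$
Since $\prod_{j\ne k}(1-tp_j)\le e^{\xi-tU}$ and $tUe^{-tU}\le1/e$, both $B_k$ and $\bar B$ lie in $[0,0.39\xi]$.

Suppose $e^{-\epsilon_1}\tilde s\le s\le e^{\epsilon_2}\tilde s$, where $\epsilon_1,\epsilon_2\ge0$ have sum $R$. Restricting the integral $\tilde I_k$ to $t\le e^{-R}$ and rescaling gives $\tilde I_k\ge e^{-2R}I_k$, and symmetrically. Thus $B_k$ and $\bar B$ change by a factor of at most $e^{4R}$, and so by at most $1.56\xi R$ each. Consequently, $\ln(1-\bar B+B_k)$ changes by at most $3.2\xi R$. The numbers $\ln(\pi_k/\tilde\pi_k)$ therefore lie in an interval of length $(1+6.4\xi)R$. As $\alpha_0=(1-10\xi)\alpha$, Lemma 3.1(b) gives the range bound. Approximate privacy is treated in Appendix B.

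**Codelength.** Let $L(t)=\mathbb P[T_1>t]$. At a point with marking probability $p>0$,
$$\phi=np\int_0^1L^{n-1}dt+np(1-p)\int_1^\infty e^{-(t-1)p}L^{n-1}dt.\tag{13}$$
So $\phi/p$ is nonincreasing in $p$. Also $\phi$ is nondecreasing in $p$, because the race time decreases stochastically in $p$. Lemma 3.1(d) applies.

**Approximation quality.** Put $N=\xi/\rho\ge5$. The first term of (13) is proportional to $s$. Its integral is the probability that the race ends by time $1$, which is at least $1-e^{-N\sigma}$. So (10) applies with $c=(1-e^{-N\sigma})/\sigma$. If $c<1$, then $\sigma>0.99$, since $1-e^{-5\sigma}\ge\sigma$ on $[0,0.99]$. In that case, $1-c\sigma\le e^{-0.99N}$, which gives the stated bound. $\square$

## 5 Limits of Step-Limited Codes

Our first lower bound shows that (2) is optimal, up to an absolute constant, for the range guarantee. It also shows that some increase in the budget is unavoidable under plain LDP.

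**Theorem 5.1.** *Let $m\ge2$.*

1. **Range guarantee:** *If $n<\frac\alpha{\alpha-1}m$, there is a mechanism with $\beta_m\equiv0$ for which no exact selection code of budget $n$ multiplies the range by at most $\alpha$.*
2. **LDP guarantee:** *If $n<(1+\frac1{2\alpha})m$, there is an $\epsilon$-LDP mechanism, for some $\epsilon>0$, with $\beta_m\equiv0$ and no exact $2\alpha\epsilon$-LDP selection code of budget $n$.*

*Proof.* Take $Q={\rm Bern}(q)$ and $P_i={\rm Bern}(\lambda_iq)$, where $0<\lambda_2<\lambda_1<\min\{m,n\}$. For small $q$, we have $\lambda_iq\ge q^m$ and $1-\lambda_iq\ge(1-q)^m$, so $\beta_m\equiv0$. The mechanism is then $\epsilon$-LDP with $\epsilon=\ln(\lambda_1/\lambda_2)$, and its range $R$ tends to $\epsilon$ as $q\to0$.

Let $A$ be the event that some candidate equals $1$, and let $y_i(Z)$ be the probability of output $1$ on input $i$. Exactness gives
$$\mathbb E[y_i\mid A]=\frac{\lambda_iq}{1-(1-q)^n}\longrightarrow\frac{\lambda_i}n.$$

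**Range guarantee.** Choose $\lambda_2>n(1-1/\alpha)$. The guarantee implies $y_1\le f(y_2)$ for the concave function $f(y)=e^{\alpha R}y/(1-y+e^{\alpha R}y)$. By Jensen's inequality, the conditional means satisfy the same inequality. Letting $q\to0$ gives
$$\alpha\epsilon\ge\ln\frac{\lambda_1(n-\lambda_2)}{\lambda_2(n-\lambda_1)}=\int_{\lambda_2}^{\lambda_1}\frac n{n-\lambda}\frac{d\lambda}\lambda>\alpha\epsilon,$$
a contradiction.

**LDP guarantee.** Choose $\lambda_2>2\alpha n/(2\alpha+1)$. The privacy loss of the event $A\cap\{M_K=0\}$ tends to
$$\ln\frac{n-\lambda_2}{n-\lambda_1}=\int_{\lambda_2}^{\lambda_1}\frac\lambda{n-\lambda}\frac{d\lambda}\lambda>2\alpha\epsilon.\qquad\square$$

Call a code *pointwise* if the law of $K$ given the candidates is a fixed function of $(r(M_1),\dots,r(M_n))$. This covers MRC, step-limited PPR and Definition 3. No analysis of such a code can give Theorem 3.2, whatever constant is used in (2).

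**Theorem 5.2.** *Every pointwise code with a finite budget fails to be exact for some pair $(P_x,Q)$ with $\beta_3(x)=0$.*

*Proof.* Let $n$ be the budget and $z=2^{-n}$. Let $Q$ put masses $t/2,\ 1-t,\ t/2$ on three points where $r$ equals $z,\ 1,\ 2-z$. For small $t$, we have $zt/2\ge(t/2)^3$ and $1-(2-z)t/2\ge(1-t/2)^3$. All other sets have $P_x(B)\ge Q(B)$, so $\beta_3(x)=0$.

The probability of outputting the first point is a polynomial in $t$. If the code were exact for all small $t$, this polynomial would be $zt/2$. At $t=1$, however, it is at least $2^{-n}=z$. $\square$

## 6 Budgets for Denoising Mechanisms

**Bounded density ratios.** Suppose $e^{-\gamma}\le r\le e^\gamma$, and let $m=1+\lceil\gamma(e^\gamma+1)\rceil$. A set with $Q(B)=1-q$ has
$$P_x(B)\ge\max\{1-e^\gamma q,\ e^{-\gamma}(1-q)\}.$$
This bound is at least $(1-q)^m$ at $q=0$, at $q=1$ and at its corner $q=1/(e^\gamma+1)$. By convexity it is so everywhere, and $\beta_m(x)=0$. Calibrated SPR with $\tau=0$ is therefore *exact* with
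$$n=O\Bigl(\frac\alpha{\alpha-1}(1+\gamma e^\gamma)\Bigr)$$
candidates. This covers the Laplace denoising steps of Flamich et al. (2026). With $\gamma=\epsilon$, it also covers every $\epsilon$-LDP mechanism whose proposal is a mixture of its output laws.

**Gaussian steps.** Let $0<\beta<1$ and suppose $P_x(r>\lambda)\le\beta$. A set with $Q(B)=1-q$ then has $P_x(B)\ge(1-\beta-\lambda q)_+$ and $Q(B)^m\le e^{-mq}$. The difference of these bounds is convex up to $q=(1-\beta)/\lambda$ and decreasing afterwards. Hence $\beta_m(x)\le\beta$ once $m\ge\lambda(1+\ln(1/\beta))$.

For Gaussians with a common covariance and relative entropy $D$ nats, $\ln r\sim\mathcal N(D,2D)$ under $P_x$. The Gaussian tail bound gives error $\beta$ with
$$n=O\Bigl(\frac\alpha{\alpha-1}\Bigl(1+\ln\frac1\beta\Bigr)e^{D+2\sqrt{D\ln(1/\beta)}}\Bigr),$$
whereas $2^{\ell_\alpha(x)/\beta}>e^{D/\beta}$. If $D$ bounds the relative entropy for all inputs, the choice $\tau=\beta$ turns every $(\epsilon,\delta)$ guarantee of the step into $(2\alpha\epsilon,3\delta)$. Gaussian steps can thus be compressed privately without replacing them by Laplace steps.

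## 7 Discussion and Future Directions

Requiring a private, short index changes the number of candidates a mechanism needs by at most a factor $O(\alpha/(\alpha-1))$, at every accuracy and for both pure and approximate privacy.

Our improvement concerns accuracy and the class of mechanisms. The privacy multiplier remains $2\alpha$, and our bound on $\mathbb E\log K$ can exceed that of PPR by up to three bits. Theorem 3.2 counts candidates, and does not count the work of solving (3). Theorem 4.1 avoids that work at a logarithmic cost, and we do not know whether the full logarithm is necessary. We have not optimized the constant $100$. It would be interesting to know whether it can be lowered to the constant $1$ of Theorem 5.1.

## Appendix A: Properties of the Stable Representation

We prove Lemma 3.1.

**(a)** Generate the triples $(M_k,\Sigma_k,V_k)$ independently, without sorting, and put $E_k=(V_k/\Sigma_k)^a$. Then
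$$\mathbb P[E_k>t]=\mathbb E\exp(-t^{1/a}\Sigma_k)=e^{-t}.$$
Hence $J=\arg\min_kE_k/u_k$ has conditional law $\pi$. Sorting the triples by $\Sigma_k$ produces the code of Definition 1, with $K$ equal to the rank of $\Sigma_J$ and with the same selected candidate. We use this unsorted representation in (c) and (d).

**(b)** Given $Z$, the probability of $K=k$ is proportional to $\Sigma_ku_k^{\alpha_0}$. The normalizing constant does not affect the range.

**(c)** This is a finite matching argument in the style of Li and Anantharam (2021). Candidate $k$ wins under both rules if $E_k/\min\{u_k,\tilde u_k\}<E_j/\max\{u_j,\tilde u_j\}$ for all $j\ne k$. These events are disjoint. Given the candidates, the $k$th has probability at least $\min\{u_k,\tilde u_k\}/\sum_j\max\{u_j,\tilde u_j\}$. Summing over $k$ proves the claim.

**(d)** We first bound the rank. With $C=e/(e-1)$,
$$\mathbb P[\Sigma\ge z]\le C\,\mathbb E[1-e^{-\Sigma/z}]\le Cz^{-a}.$$
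Condition on the candidates, on $J$ and on $(\Sigma_J,V_J)$. Each other pair is then conditioned on an event $V_j>c_j\Sigma_j$ with $c_j\ge0$. This tilts the law of $\Sigma_j$ by $e^{-c_j\Sigma_j}$, which makes it stochastically smaller. By Jensen's inequality,
$$\mathbb E\ln K\le\mathbb E\ln(1+Cn\Sigma_J^{-a})=\mathbb E\ln(1+CnE_JV_J^{-a}).$$

Given $V/\Sigma=z$, the law of $\Sigma$ is tilted by $\Sigma e^{-z\Sigma}$. Since $\mathbb E[\Sigma e^{-z\Sigma}]=az^{a-1}e^{-z^a}$,
$$\mathbb E[e^{-\lambda V}\mid V/\Sigma=z]=(1+\lambda)^{a-1}\cdot\frac{\mathbb Ee^{-(1+\lambda)z\Sigma}}{\mathbb Ee^{-z\Sigma}}.$$
The first factor is the Laplace transform of $Y\sim{\rm Gamma}(1-a,1)$, and the second is that of a nonnegative variable. Thus, given the candidates and all $E_k$, the variable $V_J$ stochastically dominates $Y$. We may replace it by an independent copy of $Y$ in our upper bound.

Moreover, $E_J=\pi_JH$, where $H=\min_kE_k/\pi_k\sim{\rm Exp}(1)$ is independent of $J$ and the candidates. Using $\mathbb E[1/(n\pi_J)]\le1$ and Jensen's inequality given $Y$,
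$$\mathbb E\ln K\le\mathbb E\ln(n\pi_J)+\mathbb E\ln\Bigl(\frac1{n\pi_J}+CHY^{-a}\Bigr)\le\mathbb E\ln(n\pi_J)+\mathbb E\ln(1+CY^{-a}).$$
As $\mathbb P[Y<y]\le y^{1-a}/\Gamma(2-a)\le1.13\,y^{1-a}$, the last term is at most
$$\ln(1+C)+a\,\mathbb E(-\ln Y)_+\le0.95+\frac{1.13\,a}{1-a}=0.95+\frac{2.26}{\alpha-1}.\tag{14}$$

We next bound $\mathbb E\ln(n\pi_J)$, which is the relative entropy in nats of $(J,M_1,\dots,M_n)$ from ${\rm Unif}\times Q^n$. By the chain rule, it equals $\int\phi\ln\phi$ plus the conditional relative entropy of the losing candidates given $(J,M_J)$. Realize $J$ by the race. Conditioning also on the winning time $T$ can only increase the second term.

Put $L(t)=\mathbb P[T_1\ge t]$. Given $(J,M_J,T)$, the losers are independent, with $Q$-densities at most $1/L(T)$. This also holds on $\{T=\infty\}$. Since $\mathbb P[L(T)^n\le y]\le y$,
$$\mathbb E\ln(n\pi_J)\le\int\phi\ln\phi-\mathbb E\ln\bigl(L(T)^n\bigr)\le\int\phi\ln\phi+1.\tag{15}$$

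Finally, the two monotonicity assumptions give a constant $\lambda>0$ such that $\phi\le\lambda$ where $r<\phi$, and $\phi\ge\lambda$ where $r>\phi$. By convexity, wherever $r\neq\phi$,
$$r\ln r-\phi\ln\phi\ge(r-\phi)(1+\ln\phi)\ge(r-\phi)(1+\ln\lambda).$$
Integrating gives $\int\phi\ln\phi\le\int r\ln r$. Combining this with (14) and (15), and converting to bits, proves (d). $\square$

## Appendix B: The Approximate Privacy Guarantee

Let $P_x,P_{\tilde x}$ be $(\epsilon,\delta)$-close, with $\tau\ge\max\{\beta_m(x),\beta_m(\tilde x)\}$. Then $b=0$ for both inputs, and (9) reads $(L^{-m})'\ge m$. Therefore $L_s,L_{\tilde s},L_w,L_{\tilde w}$ are all at most
$$L_0(t)=(1+mt)^{-1/m}.$$
In particular, $s,\tilde s>0$ almost everywhere, and
$$n\,\mathbb E[1/S_w]\le n\,\mathbb E[1/S_s]\le n\int_0^\infty L_0^{n-1}dt=\frac1{1-\rho}.\tag{16}$$

Adding the privacy inequalities for an event and its complement gives $D_{\rm TV}[P_x\|P_{\tilde x}]\le(e^\epsilon-1+2\delta)/(e^\epsilon+1)$. Hence $\|s-\tilde s\|_1\le\|r-\tilde r\|_1\le\epsilon+2\delta$.

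Let $\hat s$ be $s$ clipped to $[e^{-\epsilon}\tilde s,e^\epsilon\tilde s]$. It lies between $s$ and $\tilde s$. Since $(s-e^\epsilon\tilde s)_+\le(r-e^\epsilon\tilde r)_+$, and symmetrically,
$$d(\hat s,\tilde s)\le\epsilon,\qquad\|s-\hat s\|_1\le2\delta.\tag{17}$$

**Calibrated SPR.** We first compare the two calibrations. Put
$$\Delta=\|w-\tilde w\|_1,\qquad\theta=\sup_{v\le\bar v}|\Psi_w(v)-\Psi_{\tilde w}(v)|,\qquad A_j(v)=\int_0^\infty t^je^{-tv}L_w^{n-1}dt.$$
We have $|L_w^{n-1}-L_{\tilde w}^{n-1}|\le nt\Delta L_0^{n-2}$. Also, for $j\le2$,
$$\int_0^\infty t^jL_0^{n-2}dt=\frac{j!}{\prod_{i=1}^{j+1}(n-2-im)}\le\frac{j!}{(0.97n)^{j+1}}.$$
Thus $|A_0-\tilde A_0|\le1.07\Delta/n$ and $|A_1-\tilde A_1|\le2.2\Delta/n^2$. Jensen's inequality gives $A_0\ge1/(2.12n)$ on $(0,\bar v]$. The proof of (11) used only $b<0.06$. Here $b=0$ and $t_*=\infty$, so it gives $h_{\tilde w}\le4/n$. As $h_w=A_1/A_0$, on $(0,\bar v]$ we obtain
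$$|h_w-h_{\tilde w}|\le\frac{|A_1-\tilde A_1|+h_{\tilde w}|A_0-\tilde A_0|}{A_0}\le\frac{14\Delta}n.$$
Integrating gives $\theta\le15\rho\Delta$.

By (6) and $W(z)\le e^\kappa z$, the function $W$ is $1.11$-Lipschitz. Since $|\ln F-\ln\tilde F|\le\theta$, (6) also gives
$$|\ln W(z)-\ln\tilde W(\tilde z)|\le\frac{|\ln(z/\tilde z)|+\theta}{1-\kappa}\qquad(0<z,\tilde z\le m+1).\tag{18}$$
In particular, $|W(z)-\tilde W(z)|\le1.11z\theta$. Therefore
$$\Delta\le1.11\|s-\tilde s\|_1+2.22\,\theta\le1.11(\epsilon+2\delta)+0.333\,\Delta,$$
and so $\theta\le25\rho(\epsilon+2\delta)$.

Now put $w_1=W(\hat s)$ and $\epsilon_*=\epsilon/(1-50\rho)$. By (17) and (18),
$$\|w-w_1\|_1\le2.22\,\delta,\qquad d(w_1,\tilde w)\le\frac{\epsilon+\theta}{1-\kappa}\le\epsilon_*+0.53\,\delta.$$
Clip $w_1$ to obtain $w_2$ with $d(w_2,\tilde w)\le\epsilon_*$ and $d(w_1,w_2)\le0.53\delta$.

By Lemma 3.1(c) and (16), the indices chosen with $w$ and $w_1$ differ with probability at most $n\|w-w_1\|_1\mathbb E[1/S_w]\le2.25\delta$. Those chosen with $w_1$ and $w_2$ differ with probability at most $0.53\delta$. By Lemma 3.1(b) and (4), the views for $w_2$ and $\tilde w$ are $(2\alpha\epsilon,0)$-close. Hence every event $A$ satisfies
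$$\mathbb P_x[(Z,K)\in A]\le e^{2\alpha\epsilon}\,\mathbb P_{\tilde x}[(Z,K)\in A]+3\delta.$$
Exchanging the inputs completes the proof of Theorem 3.2.

**Pointwise SPR.** Let $\hat p,\hat\pi$ be obtained from $\hat s$ as in Definition 3. The range argument of Section 4, with $R=2\epsilon$, shows that the views for $\hat s$ and $\tilde s$ are $(2\alpha\epsilon,0)$-close.

The factor $N_k$ in (12) is nonincreasing in every $p_j$, and $N_k=(1-\bar B+B_k)/U\le1.02/U$. Let $N_k^+$ be its value at the coordinatewise maximum of $p$ and $\hat p$. Then $\sum_k\max\{p_k,\hat p_k\}N_k^+=1$, so
$$\sum_k\min\{\pi_k,\hat\pi_k\}\ge\sum_k\min\{p_k,\hat p_k\}N_k^+\ge1-\frac{1.02}U\sum_k|p_k-\hat p_k|.$$
By Lemma 3.1(c), (16) and (17), the indices chosen with $s$ and $\hat s$ differ with probability at most
$$\mathbb E\sum_k|\pi_k-\hat\pi_k|\le2.04\,n\|s-\hat s\|_1\,\mathbb E[1/S_s]\le5\delta.$$
As before, the views for $x$ and $\tilde x$ are therefore $(2\alpha\epsilon,5\delta)$-close, which completes the proof of Theorem 4.1. $\square$
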